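# Anti-Concentration Alone Makes Typical Halfspaces Cheap to Learn Actively

Claude

*Autonomous unpublished manuscript*

**Abstract.** A halfspace on a pool of $n$ points in $\mathbb R^d$ can force an active learner to request all $n$ labels. For a uniformly random realizable labeling, the learner that requests only the labels it cannot infer was claimed to need $O(d\log n)$. The argument behind this claim was recently refuted, and the bound that follows from the zone theorem is at least exponential in $d$. We prove polynomial bounds under one assumption: a slab of half-width $t$ carries mass at most $Kt$. The expected number of requests is then $O(Kd^3\log^3(Kn))$. Outside roughly a $\delta$ fraction of the labelings, it is $O(K^3d^6\delta^{-2}\log n)$. No lower bound on the density is needed. In particular, the smoothed complexity of the problem is polynomial. We do not prove a polynomial bound for pools that violate the assumption.

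**Impact Statement.** Standard guarantees for active learning in high dimension require the data to be plentiful near the decision boundary. We show that, for a typical target, it suffices that the data are nowhere too crowded. The proof gives zone inequalities for hyperplane arrangements that depend polynomially on the dimension and on condition numbers.

## I. Introduction

The linear labelings of a pool are the cells of a hyperplane arrangement in parameter space. A label reveals on which side of one hyperplane the target cell lies. Some cells have $n$ faces, and identifying one of them takes $n$ labels [1]. Two lines of work therefore study a uniformly random cell.

The first concerns teaching. A cell has $O(d)$ faces on average [2], [3], so a teacher who knows the target needs $O(d)$ examples. Anthony [4] gives a recent application to Boolean threshold functions.

The second concerns learning. Jamieson and Nowak [5] claimed that $O(d\log n)$ comparisons identify a random geometric ranking. Kumar, Singla, Yue and Chen [6] adapted their analysis to claim $\Theta(d\log n)$ labels for halfspaces in general position.

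The analysis in [5] treats the cells of a partial arrangement as equally likely. They are not, because the target tends to lie in a large cell. Bodini [7] showed that this lemma is false and that the linear dependence on $d$ fails for the ranking algorithm. Section IV shows that it fails for halfspaces too. The zone theorem [8] still gives $C_d\log n$, but with $C_d$ at least exponential in $d$. Is the true average cost polynomial in the dimension?

We answer this question for every anti-concentrated pool. We make three contributions.

- We prove a bound polynomial in $d$ and $\log n$ on the expected number of labels. For most labelings, we obtain the optimal dependence on $n$.
- We deduce polynomial smoothed complexity for arbitrary pools, and a polynomial bound on the mean disagreement coefficient.
- We prove two inequalities for arbitrary simple arrangements. They bound how many vertices lie on unbounded cells, and how far the cells around a vertex extend.

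## II. Related Work

**Active learning of halfspaces.** The learner studied here is due to Cohn, Atlas and Ladner [9]. Its cost is controlled by the disagreement coefficient [10]. Polynomial bounds are known for homogeneous halfspaces under log-concave distributions [11]. Friedman [12] bounds the limiting coefficient for smooth densities. These analyses use lower bounds on the density as well as upper bounds.

Nearly optimal worst-case bounds are possible with synthesized queries [13], or with few allowed normal directions [14]. Sharma [15] matches synthesized queries under a full-support assumption, with a pool whose size depends on the distribution. In our setting the pool is given, and all of its labels must be determined. Our assumption is essentially the directional smoothness used in online learning [16].

**Arrangements and zonotopes.** The closest geometric result is the zone theorem [8], which treats the dimension as a constant. We use three classical tools:

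- the correspondence between vertices of an arrangement and parallelepipeds in a zonotope [17];
- integration over translates of slabs, as in integral geometry [18];
- the control of an inverse matrix through distances between rows and spans of other rows [19].

The smoothed model follows Spielman and Teng [20].

## III. Preliminaries

Throughout, $d\ge2$ and $n\ge3d$. A *pool* consists of vectors $x_1,\dots,x_n\in\mathbb R^{d+1}$ of norm at most $1$. Affine halfspaces in $\mathbb R^d$ are included by appending a constant coordinate. The pool is in *general position* if any $d+1$ of its vectors are linearly independent.

**Definition 1 (The learner).** A *labeling* is a vector $(\operatorname{sign}w\cdot x_i)_{i\le n}$ with no zero entry. The target is a uniformly random labeling. The learner visits the pool in uniformly random order. It requests a label exactly when both values are consistent with the earlier labels. We write $Q$ for the number of requests.

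This learner always recovers the target. It runs in polynomial time by linear programming.

**Definition 2 (Anti-concentration).** Let $K\ge1$. A random vector $x$ in the unit ball is *$K$-anti-concentrated* if
$$\Pr(|w\cdot x|\le t)\le Kt\qquad\text{for all unit }w\text{ and all }t>0.$$
A fixed or random pool is *$K$-spread* if it is almost surely in general position and, for uniformly random distinct indices $i_0,\dots,i_d$,
$$\Pr\big(\operatorname{dist}(x_{i_0},\operatorname{span}(x_{i_1},\dots,x_{i_d}))\le t\big)\le Kt\qquad\text{for all }t\ge\tfrac1{Kdn}.$$

Independent $K$-anti-concentrated vectors form a $K$-spread pool. They need not be identically distributed.

**Preliminary 1 (Counting labelings [2]).** A pool in general position has $N=2\sum_{i\le d}\binom{n-1}i$ labelings. Hence $N\ge2\binom nd$. Comparing consecutive binomial coefficients gives
$$\frac2N\sum_{i<d}\binom{n-1}i\le\frac d{n-d}.\tag{1}$$

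**Preliminary 2 (Charts).** Let $H$ be a set of $s\ge d$ indices. Let $e$ be a unit vector such that $e$ and the vectors $x_g$, $g\in H$, are in general position. Identify $e^\perp$ with $\mathbb R^d$, and write
$$x_g=a_g+c_ge,\qquad f_g(v)=x_g\cdot(e+v)=a_g\cdot v+c_g\qquad(a_g,v\in\mathbb R^d).$$
The hyperplanes $\{f_g=0\}$ form the *chart* $(e,H)$.

The letters $B$ and $L$ always denote index sets of sizes $d$ and $d-1$. Each $B\subseteq H$ determines a vertex $v_B$, which lies on no other hyperplane. For a generic linear height function, each vertex is the highest point of exactly one closed cell. We call it the *top* of that cell.

We use two measures of the cells around a vertex.

- $B$ is *exposed* if some $u\ne0$ satisfies $f_g(v_B)\,(a_g\cdot u)\ge0$ for all $g\in H\setminus B$.
- The *reach* $t_B$ is the largest norm of a vector $u$ with $\|u\|\le1$ and $f_g(v_B)f_g(v_B+u)\ge0$ for all $g\in H\setminus B$.

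**Preliminary 3 (Conditioning).** Let $I\subseteq H$ have size $d-1$ or $d$. Let $V_I$ be the $|I|$-dimensional volume of the parallelepiped spanned by the vectors $a_b$, $b\in I$. Define
$$\Delta(I)=\sum_{b\in I}\frac1{\operatorname{dist}\big(x_b,\operatorname{span}(e,\ x_g:g\in I\setminus\{b\})\big)},$$
$$\Pi_I=\{z\in\operatorname{span}(a_b:b\in I):\ |a_b\cdot z|\le1\text{ for all }b\in I\}.$$
The summands of $\Delta(I)$ are the norms of the basis dual to $(a_b)_{b\in I}$. So $\Pi_I$ lies in the ball of radius $\Delta(I)$. Its volume is $2^{|I|}/V_I$. Since $|c_b|\le1$, we have $v_B\in\Pi_B$, and hence $\|v_B\|\le\Delta(B)$.

## IV. Construction of Hard Pools

Two elementary examples show what cannot be expected.

**• Worst-case targets.** Draw the points uniformly from the unit sphere of $\mathbb R^d$, with $d\ge3$, and use affine halfspaces. The lifted points are $O(\sqrt d)$-anti-concentrated. Each point can be separated from all the others, so certifying the all-negative labeling takes $n$ requests, as in [1]. Anti-concentration therefore gives no worst-case saving.

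**• Average-case targets.** Let $x_t$ be a positive multiple of $(1,t,\dots,t^d)$ for $t=1,\dots,n$, where $n>2d^2$. We claim that
$$\mathbb EQ\ge\frac{d(d-1)}{16}\ln\frac n{2d^2}.$$
Thus this learner satisfies no bound $Cd\log n$ with an absolute constant $C$.

The labelings are the sign sequences with at most $d$ changes. By (1), the target has exactly $d$ changes with probability at least $1/2$. In that case they occupy a uniform $d$-subset of the $n-1$ gaps.

The first $s$ visited points divide the gaps into $s+1$ groups. If two changes fall in one group, the visited labels have at most $d-2$ changes. Either value of the next label is then consistent, so it is requested.

Suppose $d^2\le s+1\le(n-1)/2$. By Maclaurin's inequality, the changes fall in distinct groups with probability at most
$$\prod_{i<d}\frac{1-i/(s+1)}{1-i/(n-1)}\le\exp\Big(-\frac{d(d-1)}{4(s+1)}\Big)\le1-\frac{d(d-1)}{8(s+1)}.$$
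Summing over $s$ proves the claim.

## V. Typical Halfspaces Need Few Labels

**Theorem 1 (Expected cost).** Every $K$-spread pool satisfies
$$\mathbb EQ\le41\,Kd^3\,(\ln n)^2\ln(Kn).$$

**Theorem 2 (Most labelings).** Let the pool consist of independent $K$-anti-concentrated vectors, and let $0<\delta<1$. There is a set $\mathcal E$ of labelings, determined by the pool, such that
$$\Pr(\text{target}\in\mathcal E)\le\delta+\frac d{n-d},\qquad \mathbb E\big[Q\,\mathbf 1(\text{target}\notin\mathcal E)\big]\le53\,K^3d^6\delta^{-2}\ln n.$$

The dependence on $n$ in Theorem 2 is optimal. Distinguishing a constant fraction of the $N$ labelings takes $\log_2N-O(1)$ requests on average, and $N\ge(n/d)^d$.

**Corollary 1 (Smoothed complexity).** Take any $n$ points in the unit ball of $\mathbb R^d$. Perturb each independently by a uniform vector from the ball of radius $\sigma\le1$. For affine halfspaces on the resulting pool,
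$$\mathbb EQ=O\big(d^{7/2}\sigma^{-1}\log^3(n/\sigma)\big).$$

For a distribution $\mathcal D$ and a target $w$, let $\mathrm{DIS}(w,r)$ be the set of points on which $w$ disagrees with some halfspace at $\mathcal D$-distance at most $r$ from $w$. The disagreement coefficient is
$$\theta_w(\varepsilon)=\sup_{r\ge\varepsilon}\frac{\mathcal D(\mathrm{DIS}(w,r))}r.$$
It also governs label complexity under noise [10].

**Corollary 2 (Disagreement coefficient).** Let $\mathcal D$ be $K$-anti-concentrated, and let $w$ be a unit normal to $d$ independent draws from $\mathcal D$. For $\varepsilon\le1/2$,
$$\mathbb E\,\theta_w(\varepsilon)=O\big(Kd^3\log^3(K/\varepsilon)\big).$$

## VI. Theoretical Explanation

**Geometric idea.** Vertices of an arrangement correspond to tiles in a zonotope, and the tile of an exposed vertex touches the boundary. Exposed tiles therefore have small total volume. Volume, however, weights a vertex by its determinant, whereas the learning problem weights all vertices equally.

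To cancel the determinant, we keep only the hyperplanes with $|a_g\cdot z|\le1$ and integrate over $z$. A vertex survives on a set whose volume is inversely proportional to its determinant.

### A. Two Zone Inequalities

**Theorem 3.** For every chart $(e,H)$ with $|H|=s$ and every $R\ge1$,
$$\#\{B\text{ exposed}:\Delta(B)\le R\}\le3d\ln(3R)\sum_{L\subseteq H}\big(1+\min\{\Delta(L),R\}\big),\tag{2}$$
$$\sum_{B:\ \Delta(B)\le R}t_B\le26\,dR^2\binom s{d-1}.\tag{3}$$

For $J\subseteq H$ with $|J|\ge d$ and for $B\subseteq J$, put
$$Z=\sum_{g\in J}[-1,1]a_g,\qquad\Phi=\sum_{g\in J}|f_g|,$$
$$T_B=\sum_{g\in J\setminus B}\operatorname{sign}\big(f_g(v_B)\big)a_g+\sum_{b\in B}[-1,1]a_b.$$

**Lemma 1 (Tiles).** The tiles $T_B$ lie in $Z$, have disjoint interiors, and have volumes $2^dV_B$. If $B$ is exposed, then $T_B$ meets $\partial Z$. The facets of $Z$ consist of two translates of $\sum_{g\in L}[-1,1]a_g$ for each $L\subseteq J$.

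*Proof.* Containment and the volume formula are immediate. The tile $T_B$ is the subdifferential of $\Phi$ at $v_B$. If $y$ is interior to $T_B$, then $v_B$ is the unique minimizer of $\Phi(v)-y\cdot v$. So $y$ lies in no other tile.

Suppose $u$ witnesses that $B$ is exposed. Choose the coefficient of each $a_b$ to maximize its inner product with $u$. The resulting point of $T_B$ maximizes $y\cdot u$ over $Z$, so it lies on $\partial Z$.

Finally, the face of $Z$ with outer normal $\nu$ is a translate of the sum of the segments orthogonal to $\nu$. Any $d$ of the $a_g$ are independent, which gives the stated facets. ∎

*Proof of (2).* For $z\in\mathbb R^d$, let
$$J(z)=\{g\in H:|a_g\cdot z|\le1\},\qquad M_z=(\mathrm{Id}+zz^{\mathsf T})^{1/2}.$$
Apply Lemma 1 to $J(z)$, and map the zonotope and its tiles by $M_z$. For $g\in J(z)$ we have
$$\|M_za_g\|^2=\|a_g\|^2+(a_g\cdot z)^2\le2.$$
So each mapped tile has diameter at most $2\sqrt2\,d\le3d$. Every exposed mapped tile therefore lies within distance $3d$ of the boundary of $M_zZ$.

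In a convex polytope, the points within distance $r$ of the boundary are covered by the inward prisms of height $r$ over the facets. Their volume is at most $r$ times the surface area.

Let $\nu_L$ be a unit normal to the vectors $a_g$, $g\in L$. The map $M_z$ multiplies volumes by $\det M_z$. It multiplies the areas of the facets indexed by $L$ by $\det M_z\,\|M_z^{-1}\nu_L\|$. After cancelling $2^d\det M_z$, we obtain
$$\sum_{\substack{B\subseteq J(z)\\ B\text{ exposed}}}V_B\le3d\sum_{L\subseteq J(z)}V_L\,\|M_z^{-1}\nu_L\|.\tag{4}$$
This also holds when $|J(z)|<d$, since the left side is then zero.

Integrate (4) over the ball $\|z\|\le R$. We have $B\subseteq J(z)$ exactly when $z\in\Pi_B$. So each exposed $B$ with $\Delta(B)\le R$ contributes $V_B\operatorname{vol}(\Pi_B)=2^d$ on the left.

For a term on the right, write $z=z'+\tau\nu_L$ with $z'\perp\nu_L$. Then $L\subseteq J(z)$ exactly when $z'\in\Pi_L$. With $\rho=\sqrt{1+\|z'\|^2}$,
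$$\|M_z^{-1}\nu_L\|^2=1-\frac{\tau^2}{1+\|z\|^2}=\frac{\rho^2}{\rho^2+\tau^2}.$$
On the domain of integration, $1\le\rho\le1+\min\{\Delta(L),R\}$. Moreover,
$$\int_{-R}^R\frac{\rho\,d\tau}{\sqrt{\rho^2+\tau^2}}=2\rho\operatorname{arsinh}(R/\rho)\le2\rho\ln(3R).$$
Since $V_L\operatorname{vol}(\Pi_L)=2^{d-1}$, the term indexed by $L$ integrates to at most
$$2^d\ln(3R)\big(1+\min\{\Delta(L),R\}\big).$$
Dividing by $2^d$ proves (2). ∎

*Proof of (3).* Fix $J\subseteq H$ with $|J|\ge d$, and define
$$F(y)=\max_{\|v\|\le R+1}\big(y\cdot v-\Phi(v)\big),\qquad F_\tau(y)=\mathbb E\,F(y+\sqrt\tau\,G),$$
where $G$ is a standard Gaussian vector. The function $F$ is convex and $(R+1)$-Lipschitz. Hence $F_\tau\ge F$ and $\|\nabla F_\tau\|\le R+1$. The heat equation, the divergence theorem and Lemma 1 give
$$\int_Z(F_{4d^2}-F)=\frac12\int_0^{4d^2}\!\!\int_Z\operatorname{div}\nabla F_\tau\,dy\,d\tau\le2d^2(R+1)\,2^d\sum_{L\subseteq J}V_L.\tag{5}$$

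Now take $B\subseteq J$ with $\|v_B\|\le R$, and a point $y\in T_B$. Since $y$ is a subgradient of $\Phi$ at $v_B$, we have $F(y)=y\cdot v_B-\Phi(v_B)$.

Let $u$ attain the reach $t_B$. For $g\notin B$, the function $|f_g|$ is affine on the segment from $v_B$ to $v_B+u$. Therefore
$$\Phi(v_B+u)-\Phi(v_B)-y\cdot u\le2\sum_{b\in B}|a_b\cdot u|\le2d\,t_B.$$
Testing $v_B$ and $v_B+u$ in the definition of $F$ shows that, for every $\eta$,
$$F(y+\eta)\ge F(y)+\eta\cdot v_B+(\eta\cdot u-2d\,t_B)_+.$$
Take $\eta=2dG$. Since $\mathbb E(G_1-1)_+>1/13$, we get $F_{4d^2}-F\ge2d\,t_B/13$ on $T_B$. The tiles have disjoint interiors, so (5) yields
$$\sum_{B\subseteq J,\ \|v_B\|\le R}V_B\,t_B\le13\,d(R+1)\sum_{L\subseteq J}V_L.$$

Put $J=J(z)$ and integrate over $\|z\|\le R$. Each $B$ with $\Delta(B)\le R$ has $\|v_B\|\le R$ and contributes $2^dt_B$. Each $L$ contributes at most $2^{d-1}\cdot2R$ to the sum on the right. Since $R+1\le2R$, inequality (3) follows. ∎

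### B. Expected Cost

**Lemma 2.** Let the pool be $K$-spread, and let $2d\le s<n$. Choose uniformly an index $h$, an $s$-set $H$ not containing $h$, and a $d$-set $B\subseteq H$. Then $B$ is exposed in the chart $(x_h/\|x_h\|,H)$ with probability at most
$$40\,Kd^3\,\frac{\ln s\,\ln(Ks)}s.$$

*Proof.* Take $R=Kds$. If $\Delta(B)>R$, one of its $d$ distances is below $d/R$. This has probability at most $Kd^2/R=d/s$.

Each distance in $\Delta(L)$ is measured from a random pool vector to the span of $d-1$ others. Adding another vector to the span can only reduce it, so Definition 2 bounds its lower tail too. For a uniform $L\subseteq H$,
$$1+\mathbb E\min\{\Delta(L),R\}\le1+(d-1)\int_0^R\min\{1,K/y\}\,dy\le dK\big(1+\ln(ds)\big).$$
Also $\binom s{d-1}/\binom sd\le2d/s$. By (2), the probability of exposure is at most
$$\frac ds+\frac{6Kd^3\ln(3Kds)\,\big(1+\ln(ds)\big)}s.$$
Since $s\ge2d\ge4$, we have $\ln(3Kds)\le\frac52\ln(Ks)$ and $1+\ln(ds)\le\frac52\ln s$. The lemma follows. ∎

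*Proof of Theorem 1.* Fix $s\ge2d$. Let $S$ be the first $s$ visited indices, and let $h$ be the next one. Condition on the pool and on $h$.

Negating the target does not change the requests, so we may assume that $h$ has label $+1$. The target is then a uniform cell of the chart $(x_h/\|x_h\|,[n]\setminus\{h\})$. Fix a generic height function. By (1), the target has no top with probability at most $d/(n-d)$. Each vertex is its top with probability $2/N\le1/\binom{n-1}d$.

Suppose the top is $v_B$ and the label of $h$ is requested. Then two classifiers agree with the target on $S$ and disagree on $h$. Some convex combination $u$ of them is orthogonal to $x_h$ and still agrees strictly with the target on $S$. In particular, $u\ne0$.

For $g\in S\setminus B$, the target label is $\operatorname{sign}f_g(v_B)$, and $a_g\cdot u=x_g\cdot u$. Hence $B$ is exposed in the chart on $B\cup S'$ for every $S'\subseteq S\setminus B$.

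Choose $S'$ uniformly among the subsets of $S\setminus B$ of size $s-d$. Given $h$ and $B$, this is a uniform $(s-d)$-subset of the remaining indices. Lemma 2 therefore bounds the probability of a request at step $s+1$ by
$$\frac d{n-d}+40\,Kd^3\,\frac{\ln s\,\ln(Ks)}s.$$
The first $2d$ steps cost at most $2d$, and $nd/(n-d)\le2d$. Summing over $s$ gives
$$\mathbb EQ\le4d+40\,Kd^3(\ln n)^2\ln(Kn),$$
which proves the theorem. ∎

*Proof of Corollary 1.* A perturbed point $p$ has norm at most $2$. Use $x=(p,1)/\sqrt5$, and let $w=(w',w_0)$ be a unit vector.

If $\|w'\|\le1/4$, then $|w\cdot x|>1/5$ always, so $\Pr(|w\cdot x|\le t)\le5t$.

Otherwise, recall that a one-dimensional marginal of the uniform distribution on the unit ball has density at most $\sqrt d$. So $w'\cdot p$ has density at most $4\sqrt d/\sigma$, and $\Pr(|w\cdot x|\le t)\le18\sqrt d\,t/\sigma$.

Apply Theorem 1 with $K=18\sqrt d/\sigma$. ∎

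*Proof of Corollary 2.* Let $r\le1/d$ and $m=\lfloor1/r\rfloor$. Let $B$ index the points defining $w$. Draw a test point $x_h$ and $m$ further points independently.

If $x_h\in\mathrm{DIS}(w,r)$, fix a halfspace that witnesses this. It agrees with $w$ on all $m$ points with probability at least $(1-r)^m\ge1/4$. In that event, the convex combination used in the proof of Theorem 1 shows that $B$ is exposed in the chart of $x_h$.

Lemma 2, with $s=m+d\in[1/r,2/r]$, gives
$$\frac{\mathbb E\,\mathcal D(\mathrm{DIS}(w,r))}r\le160\,Kd^3\ln(2/r)\ln(2K/r).$$
For $r>1/d$, the ratio is at most $d$. By monotonicity, $\theta_w(\varepsilon)$ is at most twice the sum of these ratios over dyadic $r\in[\varepsilon,1]$. ∎

### C. Most Labelings

*Proof of Theorem 2.* Fix a unit vector $e$, and put $R=Kd^2/\delta$. Almost surely, $e$ and the pool are in general position.

By Preliminary 1 in dimension $d$, exactly $2\sum_{i<d}\binom{n-1}i$ labelings are realized by vectors in $e^\perp$. Every other labeling is, up to negation, a bounded cell of the chart $(e,[n])$. It therefore has a top. Each vertex is the top of the target with probability at most $2/N\le1/\binom nd$.

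Let $\mathcal E$ consist of the labelings realized in $e^\perp$ and those whose top has $\Delta(B)>R$. For each $B$, anti-concentration gives $\Pr(\Delta(B)>R)\le Kd^2/R=\delta$. Together with (1), this proves the first claim.

For the second claim, define $S$, $h$ and $S'$ as in the proof of Theorem 1. Suppose the target has top $v_B$ and an index $h\notin B$ is requested. Let $\hat v$ be the unit vector along $e+v_B$, and let $t_B$ be the reach in the chart $(e,B\cup S')$. We show that
$$|x_h\cdot\hat v|\le t_B.\tag{6}$$

As before, some unit vector $w\perp x_h$ agrees with the target on $S$. Its angle $\varphi$ with $\hat v$ satisfies
$$\varphi\ge\|\hat v-w\|\ge|x_h\cdot\hat v|>0,$$
and $w\ne-\hat v$. All vectors on the arc from $\hat v$ to $w$ have the same signs on $S'$.

If this arc reaches $e^\perp$, its initial part maps to an infinite ray from $v_B$ in the chart. Otherwise it maps to a segment from $v_B$. That segment has length at least $\varphi$, because radial projection from the chart to the unit sphere does not increase lengths. In both cases $t_B\ge\min\{1,\varphi\}$, which proves (6).

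Now bound the distribution of the top by the uniform distribution on $d$-sets. The event $h\in B$ has probability $d/n$. When $h\notin B$, the vector $x_h$ is independent of $\hat v$, $t_B$ and $\Delta(B)$. So (6) has conditional probability at most $Kt_B$.

By (3), the probability of a request at step $s+1$ with the target outside $\mathcal E$ is at most
$$\frac dn+K\,\mathbb E\big[t_B\mathbf 1(\Delta(B)\le R)\big]\le\frac dn+\frac{52\,Kd^2R^2}s.$$
Summing over $s\ge2d$ and adding the first $2d$ steps gives at most $3d+52K^3d^6\delta^{-2}\ln n$. ∎

**Remark 1. Scope of the assumption.** Anti-concentration is preserved by arbitrary mixtures. Conditioning on an event of probability $p$ replaces $K$ by $K/p$. The data may therefore have holes, disconnected support and a discontinuous density. Invertible linear maps and positive rescalings of individual points do not change the labelings or the learner. So Theorem 1 may be applied after any such transformation into the unit ball.

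**Remark 2. What is not proved.** Theorem 3 holds for every simple arrangement, but it is useful only when the condition numbers are moderate. Our results give no polynomial bound for badly conditioned pools, such as the moment curve of Section IV. We also do not claim that the powers of $d$ and $K$ are optimal.

## VII. Conclusion

Under an upper bound on the mass of slabs, a uniformly random linear labeling can be recovered exactly with a number of requests polynomial in $d$, $K$ and $\log n$. This shows that the problem has polynomial smoothed complexity, and the classical disagreement-based learner attains the bound. Removing the polynomial dependence on $K$ is the natural next problem.
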